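# Lower bounds for disjunctive approximations of 0-1 knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock showed that a disjunction of $n^{O(1/\epsilon)}$ simple polyhedra approximates a 0-1 knapsack set within a factor $1-\epsilon$ for all objectives. We show that for $n\ge\epsilon^{-12}$ there is a knapsack set for which every such disjunction satisfies $(1+\log_n L)(1+\log_n M)=\Omega(1/\epsilon)$. Here $L$ is the number of terms, and each term is given in the original variables by $M$ linear inequalities or by a linear matrix inequality of order $M$. Hence Bienstock's exponent has optimal order for terms of fixed polynomial size, and no disjunction of this kind has total size $f(\epsilon)n^{O(1)}$. For fixed $\epsilon<1/2$, and terms made of variable bounds and a fixed number of rows, the worst-case number of terms is $\Theta(n^{\lceil 1/\epsilon\rceil-2})$. These lower bounds do not apply to general extended formulations.

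Keywords: Integer Programming, Disjunctive Programming, Knapsack, Lower Bounds.

## 1 Introduction

Given nonnegative numbers $a_0,a_1,\dots,a_n$, write

$$\mathcal F=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\le a_0\Big\},\qquad W^*(w)=\max\{w^Tx: x\in\mathcal F\}.$$

We call $Q^1,\dots,Q^L\subseteq R^n$ an *$\epsilon$-disjunction* for $\mathcal F$ if $\mathcal F\subseteq Q^1\cup\dots\cup Q^L$ and every *term* $Q=Q^l$ satisfies

$$(1-\epsilon)\,w^Tx\ \le\ W^*(w)\qquad\text{for all } x\in Q,\ w\in R^n_+ . \tag{1}$$

For $M\ge1$, a term has *size* at most $M$ if it equals $\{x\in R^n: B(x)\succeq0\}$, where $B$ is an affine map into the symmetric matrices of order $M$. A polyhedron with $M$ inequalities is the case of diagonal $B$. The terms may depend arbitrarily on $a$ and $\epsilon$, but they have no auxiliary variables. Our main result is the following.

**Theorem 1.1** *Let $\kappa=2^{-26}$. For every $0<\epsilon<1$ and $n\ge\epsilon^{-12}$ there is a knapsack set in $n$ variables for which every $\epsilon$-disjunction with $L$ terms of size at most $M$ satisfies*

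$$(1+\log_n L)\,(1+\log_n M)\ \ge\ \kappa/\epsilon .$$

*In particular:*

*(i) if $M\le n^g$, then $L\ge n^{\kappa/((g+1)\epsilon)-1}$;*

*(ii) in all cases, $\max\{L,M\}\ge n^{\sqrt{\kappa/\epsilon}-1}$.*

We have not tried to optimize $\kappa$. For the simplest terms we can determine the exponent exactly. An *$r$-row term* is a polyhedron given by bounds on the variables and at most $r$ further, arbitrary, inequalities.

**Theorem 1.2** *Let $0<\epsilon<1/2$, $h=\lceil1/\epsilon\rceil-1$ and $\eta=1/h-\epsilon>0$.*

*(i) Every knapsack set has an $\epsilon$-disjunction with at most $\sum_{s=0}^{h-1}\binom ns$ one-row terms.*

*(ii) For every $n\ge h$ there is a knapsack set for which, for all $r\ge1$, every $\epsilon$-disjunction with $r$-row terms has at least*

$$\frac{\lfloor n/h\rfloor^{\,h-1}}{h\,(1+2/\eta)^{rh}}$$

*terms.*

*Thus for fixed $\epsilon$ and $r$ the worst-case number of terms is $\Theta(n^{\lceil1/\epsilon\rceil-2})$.*

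### 1.1 Motivation

Van Vyve and Wolsey [20] asked for approximate extended formulations of knapsack sets with size polynomial in $n$, in $1/\epsilon$, or in both. Bienstock [3] achieved size $n^{O(1/\epsilon)}$. He enumerates the $\lceil 1/\epsilon\rceil$ largest items of a solution, which gives an $\epsilon$-disjunction with one-row terms. He then applies Balas' formulation [1] for the convex hull of a union, which has a block of variables for each term and a copy of each inequality. Related disjunctions appear in [4, 18].

It is natural to hope that a better disjunction would take $1/\epsilon$ out of the exponent. One could branch on general inequalities, add cuts to each term, or use semidefinite terms. Theorem 1.1 rules out all of these. If the terms have size at most $n^g$ for a fixed $g\ge 2$, then the exponent in [3] is optimal up to a factor depending only on $g$. Even if the terms are unrestricted in size, the total size cannot be $f(\epsilon)n^{O(1)}$ for any function $f$.

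The closest earlier result is due to Faenza and Sanità [8]. They treat a single polyhedral term, and prove that it needs superpolynomially many inequalities for fixed $\epsilon<2/27$. In that case their bound is stronger than ours. As they point out, however, their instances are described exactly by two small terms. We need an instance that remains hard after it has been split, in an arbitrary way, into $n^{k}$ pieces for large $k$.

Other known lower bounds concern different models. The Sherali–Adams operator leaves a gap close to 2 after a small linear number of rounds [11], but a disjunction can use the coefficients in ways that this operator cannot. The bounds on extended formulations in [15, 16], and on mixed-integer formulations in [5, 19], concern exact descriptions of knapsack sets. Conforti, Di Summa and Faenza [6] study the cost of formulating a given union of polytopes, whereas here the union is free to be chosen. We know of no earlier lower bound for arbitrary $\epsilon$-disjunctions whose exponent grows as $\epsilon\to0$.

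### 1.2 Duality and entropy

We bound the size of a term by studying the dual certificates of its valid inequalities, in the tradition of [22, 9]. Write $\langle Y,C\rangle=\operatorname{tr}(YC)$, and let $\|\cdot\|_F$ and $\|\cdot\|_1$ be the Frobenius and trace norms. A *density matrix* is a positive semidefinite matrix $\rho$ of trace 1. If it has order $M$, its entropy $H(\rho)=-\operatorname{tr}(\rho\log_2\rho)$ lies in $[0,\log_2M]$. We use three standard facts.

(a) *Semidefinite duality* [2]. Let $B$ be an affine map from an affine space $V$ to symmetric matrices, positive definite at some point. If an affine function $f$ has finite infimum $v$ on $\{x\in V:B(x)\succeq0\}$, then there is $Y\succeq0$ with $f(x)-v=\langle Y,B(x)\rangle$ for all $x\in V$.

(b) *The Powers–Størmer inequality* [17]. If $Y_0,Y_1\succeq0$, then $\|Y_1-Y_0\|_1\ge\|Y_1^{1/2}-Y_0^{1/2}\|_F^2$.

(c) *Pinsker's inequality for density matrices* (see [21]). We have $\operatorname{tr}\rho(\log_2\rho-\log_2\rho')\ge\|\rho-\rho'\|_1^2/(2\ln2)$.

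Apply (c) to $\rho=\rho_0$ and to $\rho=\rho_1$, with $\rho'=(\rho_0+\rho_1)/2$, and average. This gives

$$H\Big(\frac{\rho_0+\rho_1}2\Big)\ \ge\ \frac{H(\rho_0)+H(\rho_1)}2+\frac{\|\rho_1-\rho_0\|_1^2}{8\ln2}. \tag{2}$$

For polyhedral terms all matrices can be taken diagonal, and only linear programming duality and Shannon entropy are involved.

## 2 The construction

We outline the argument before giving the details. The items are arranged in $k$ levels, which act as the digits of one number, as in [16]. We single out feasible points $x(\alpha,\beta,\gamma)$ indexed by three words of length $k$. Each item used by such a point depends on only two of the three words.

(i) If there are few terms, then one of them contains a product $\mathcal A\times\{\beta^0,\beta^1\}\times\{\gamma^0,\gamma^1\}$ of these points, with $\mathcal A$ large. We can arrange that the words of all three factors first differ at the same level.

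(ii) The points of this product satisfy exact linear relations. These constrain every inequality of the term, however large its coefficients are.

(iii) For any $p$ thresholds in $\mathcal A$ there is an objective, with optimal value $O(kp)$, whose slacks on the product reveal the thresholds. If $\epsilon kp$ is small, then the dual certificate for this objective reveals them too. This forces the term to have size $(|\mathcal A|/p)^{\Omega(p)}$.

Step (i) combines Erdős' counting of boxes [7] with an energy increment, as used in hypergraph regularity [10]. Step (iii) ends with Nayak's entropy accumulation argument [14], applied along a binary search as in the one-way communication bound for comparing integers [13].

### 2.1 Formal description

Fix integers $k\ge1$ and $m\ge16$, and put

$$\Sigma=\{0,\dots,m-1\},\qquad U=8m^2,\qquad D=17U+2m^2-m-1,\qquad T=32kU .$$

Each level $i=1,\dots,k$ has items of three types. Every item has a *grade* and an *offset*:

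- type 1 has grade 4, with one item for each offset $0,1,\dots,m^2-1$;
- type 2 has grade 6, with one item for each offset $0,1,\dots,m^2-1$;
- type 3 has grade 7, with one item for each offset $0,m,2m,\dots,(2m-2)m$.

There are at most $3km^2$ items. The *gain* $g_j$ of item $j$ is $U$ times its grade, plus its offset. All offsets are less than $2m^2$, so $g_j<8U$. Let $\mathcal F(k,m)$ be the knapsack set with

$$a_j=T^k-T^{k-i}g_j\quad(j\text{ on level }i),\qquad a_0=3kT^k-\sum_{i=1}^kT^{k-i}D .$$

All of these numbers are positive. For a set $S$ of items, let $G_i(S)$ be the total gain of its items on level $i$.

**Lemma 2.1** *A feasible set has at most $3k$ items. A set $S$ of exactly $3k$ items is feasible if and only if $(G_1(S),\dots,G_k(S))$ is lexicographically at least $(D,\dots,D)$.*

*Proof.* We have $\sum_{j\in S}a_j=|S|T^k-\sum_iT^{k-i}G_i(S)$. If $|S|\le3k+1$, then $G_i(S)<(3k+1)8U\le T$, so the $G_i(S)$ are the base-$T$ digits of the last sum. Since also $D<T$, the second claim follows. If $|S|=3k+1$, then $\sum_{j\in S}a_j>3kT^k>a_0$, which gives the first claim. ■

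For $\alpha,\beta,\gamma\in\Sigma^k$, let $x(\alpha,\beta,\gamma)$ be the 0-1 vector that selects, on each level $i$, the items of types 1, 2, 3 with respective offsets

$$\beta_im+\alpha_i,\qquad \gamma_im+m-1-\alpha_i,\qquad (2m-2-\beta_i-\gamma_i)m .$$

Every level has gain exactly $D$, so $x(\alpha,\beta,\gamma)\in\mathcal F(k,m)$.

A *box of width $N$ at level $i$* is a set $\mathcal A\times\{\beta^0,\beta^1\}\times\{\gamma^0,\gamma^1\}\subseteq(\Sigma^k)^3$ with $|\mathcal A|=N$ such that, within each of the three factors, the words agree in positions $1,\dots,i-1$ and have pairwise distinct letters in position $i$. We label the words so that $\beta^0_i<\beta^1_i$ and $\gamma^0_i<\gamma^1_i$. The *points* of the box are

$$x_\alpha^{\sigma\tau}=x(\alpha,\beta^\sigma,\gamma^\tau),\qquad \alpha\in\mathcal A,\quad\sigma,\tau\in\{0,1\}.$$

The type 1 items of $x(\alpha,\beta,\gamma)$ do not depend on $\gamma$, the type 2 items do not depend on $\beta$, and the type 3 items do not depend on $\alpha$. Therefore

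$$x_\alpha^{01}+x_\alpha^{10}-x_\alpha^{00}-x_\alpha^{11}\quad\text{is the same vector for all }\alpha\in\mathcal A. \tag{3}$$

**Lemma 2.2** *Every set $X\subseteq(\Sigma^k)^3$ of density $\delta\ge m^{-k/14}$ contains a box of width at least $\sqrt m/2$.*

*Proof.* For $0\le i_1,i_2,i_3\le k$, choose independently three uniformly random pairs of words $(\alpha^0,\alpha^1)$, $(\beta^0,\beta^1)$, $(\gamma^0,\gamma^1)$, subject to agreement in the first $i_1$, $i_2$, $i_3$ positions respectively. Let $E$ be the event that all eight triples $(\alpha^\lambda,\beta^\sigma,\gamma^\tau)$ lie in $X$, and let $\Phi(i_1,i_2,i_3)$ be its probability.

The function $\Phi$ is nondecreasing in each argument. To see this for $i_1$, fix $\beta^0,\beta^1,\gamma^0,\gamma^1$, and let $\phi(\alpha)$ indicate that all four triples $(\alpha,\beta^\sigma,\gamma^\tau)$ lie in $X$. The conditional probability of $E$ is

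$$\mathbb E\Big[\ \mathbb E[\phi(\alpha)\mid\alpha_1,\dots,\alpha_{i_1}]^2\ \Big],$$

which is nondecreasing in $i_1$ by Jensen's inequality. The other two arguments are symmetric.

Three applications of the Cauchy–Schwarz inequality, doubling $\alpha$, $\beta$ and $\gamma$ in turn, give $\Phi(0,0,0)\ge\delta^8$. Also $\Phi(k,k,k)=\delta$. Since $\delta^{-7}\le m^{k/2}$, there is an index $1\le i\le k$ with

$$\Phi(i,i,i)\ \le\ \sqrt m\ \Phi(i-1,i-1,i-1).$$

From now on take $i_1=i_2=i_3=i-1$. By monotonicity,

$$\Pr[\alpha^0_i=\alpha^1_i\mid E]=\frac{\Phi(i,i-1,i-1)}{m\,\Phi(i-1,i-1,i-1)}\le\frac1{\sqrt m},$$

and likewise for $\beta$ and $\gamma$. Let $E'$ be the event that $E$ holds, $\beta_i^0\ne\beta_i^1$ and $\gamma_i^0\ne\gamma_i^1$. Then $\Pr[E'\mid E]\ge1-2/\sqrt m\ge1/2$, and so $\Pr[\alpha^0_i=\alpha^1_i\mid E']\le2/\sqrt m$.

By averaging, we can fix $\beta^0,\beta^1,\gamma^0,\gamma^1$ and the first $i-1$ letters of $\alpha^0,\alpha^1$ so that the last bound still holds. Given these choices and $E'$, the words $\alpha^0,\alpha^1$ are independent and uniform on the set of words $\alpha$ that have the chosen prefix and satisfy $\phi(\alpha)=1$. Two independent samples from a distribution on $N$ letters coincide with probability at least $1/N$. Hence at least $\sqrt m/2$ letters occur in position $i$ of these words. Form $\mathcal A$ by keeping one word for each such letter. ■

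Next we build the objectives. A *change* of a function $\chi:\Sigma\to\{0,1\}$ is a letter $t\ge1$ with $\chi(t)\ne\chi(t-1)$.

**Lemma 2.3** *Consider a box at level $i$, and let $\chi:\Sigma\to\{0,1\}$ have at most $p$ changes. There is $w\ge0$ with $W^*(w)=72(3k-1)(p+1)$ whose slack $s_\chi(x)=W^*(w)-w^Tx$ satisfies, for all $\alpha\in\mathcal A$,*

$$s_\chi(x_\alpha^{00})=s_\chi(x_\alpha^{11})=0,\qquad s_\chi(x_\alpha^{10})=\chi(\alpha_i),\qquad s_\chi(x_\alpha^{01})=1-\chi(\alpha_i). \tag{4}$$

*Proof.* Put $q=p+1$ and $P=72q$. Let $\Lambda(t)$ be the number of changes that are at most $t$, and define

$$f_0(t)=\Lambda(t)+1-\chi(t),\qquad f_1(t)=\Lambda(t)+\tfrac12 .$$

Both functions are nondecreasing, with values in $[0,q]$. Moreover,

$$f_\sigma(t)-f_\tau(t)+\tfrac12|\sigma-\tau|=\begin{cases}0&\text{if }\sigma=\tau,\\ \chi(t)&\text{if }(\sigma,\tau)=(1,0),\\ 1-\chi(t)&\text{if }(\sigma,\tau)=(0,1).\end{cases} \tag{5}$$

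Let $(\mu,\nu)$ be $(2,1)$, $(1,1)$ or $(1,2)$ according as $\beta_i^1-\beta_i^0$ is larger than, equal to, or smaller than $\gamma_i^1-\gamma_i^0$. Then the numbers $\mu\sigma+\nu\tau$ order the four pairs $(\sigma,\tau)$ exactly as the numbers $\beta_i^\sigma+\gamma_i^\tau$ do, ties included. The only possible tie is between $(0,1)$ and $(1,0)$.

We give each item a cost $c_j\in[0,P]$ and set $w_j=P-c_j$. On each level $l<i$ all points of the box use the same three items; these cost 0, and the other items of that level cost $P$. All items on levels $l>i$ cost 0. On level $i$, for $\sigma,\tau\in\{0,1\}$ and $t\in\Sigma$, the costs are as follows.

| type | offset | cost |
|---|---|---|
| 1 | $\beta_i^\sigma m+t$ | $(16+\mu\sigma)q+f_\sigma(t)$ |
| 2 | $\gamma_i^\tau m+m-1-t$ | $(25+\nu\tau)q-f_\tau(t)$ |
| 3 | $(2m-2-\beta_i^\sigma-\gamma_i^\tau)m$ | $(31-\mu\sigma-\nu\tau)q+\frac12\lvert\sigma-\tau\rvert$ |

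The last row is consistent in the case of a tie. The remaining items of level $i$ cost $P$. Note that each item of level $i$ costs at least $4q$ times its grade.

*Claim: every set $S$ of level $i$ items with gain at least $D$ has cost at least $P$.*

If the grades in $S$ sum to at least 18, then the cost is at least $72q=P$. If they sum to at most 16, then $|S|\le4$ and the gain is less than $16U+8m^2\le D$, which is impossible. So suppose that they sum to 17. The only way to write 17 as a sum of 4s, 6s and 7s is $4+6+7$, so $S$ has one item of each type.

We may assume that all three items appear in the table, with parameters $(\sigma,t)$, $(\tau,t')$ and $(\sigma',\tau')$. Then

$$\begin{aligned}
G_i(S)-D&=m\big[(\beta_i^\sigma+\gamma_i^\tau)-(\beta_i^{\sigma'}+\gamma_i^{\tau'})\big]+t-t',\\
\sum_{j\in S}c_j-P&=q\big[(\mu\sigma+\nu\tau)-(\mu\sigma'+\nu\tau')\big]+f_\sigma(t)-f_\tau(t')+\tfrac12|\sigma'-\tau'| .
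\end{aligned} \tag{6}$$

The two brackets are integers with the same sign. They are not negative, because $G_i(S)\ge D$ and $t-t'<m$. If they are positive, then the second line is at least $q-q=0$. If they are zero, then $t\ge t'$ and $|\sigma'-\tau'|=|\sigma-\tau|$, so the second line is at least the nonnegative quantity (5). This proves the claim.

Now let $S$ be any feasible set. If $|S|\le3k-1$, or if $S$ contains an item of cost $P$, then its value is at most $(3k-1)P$. Otherwise $|S|=3k$ and $G_l(S)\le D$ for all $l<i$. Lemma 2.1 then forces $G_l(S)=D$ for $l<i$, and $G_i(S)\ge D$. By the claim, the value of $S$ is again at most $(3k-1)P$.

Finally, by (6), the value of $x_\alpha^{\sigma\tau}$ is $(3k-1)P$ minus the quantity (5) at $t=\alpha_i$. This gives $W^*(w)=(3k-1)P$ and (4). ■

**Lemma 2.4** *Let $p,d\ge1$ be integers and let $\epsilon\le2^{-14}/(kp)$. Suppose that a term $Q$ of size at most $M$ satisfies (1) for $\mathcal F(k,m)$ and contains the points of a box of width at least $p2^d$. Then $\log_2(M+1)\ge pd/8$.*

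*Proof.* Let $i$ be the level of the box. For $\chi$ as in Lemma 2.3 and $x\in Q$, condition (1) gives

$$s_\chi(x)\ \ge\ -\frac{\epsilon}{1-\epsilon}\,72(3k-1)(p+1)\ \ge\ -432\,kp\,\epsilon\ \ge\ -\frac1{24}.$$

Here we used $(3k-1)/(1-\epsilon)\le 3k$ and $p+1\le 2p$.

*Normalization.* Write $Q=\{x:B(x)\succeq0\}$. Let $V$ be the affine hull of the points of the box, and let $\bar x$ be their average. The matrices $B_\alpha^{\sigma\tau}=B(x_\alpha^{\sigma\tau})$ are positive semidefinite. So a null vector of $B(\bar x)$ is a null vector of each of them, and hence of $B(x)$ for all $x\in V$.

Restrict $B$ to the range of $B(\bar x)$, apply a congruence, and append a constant diagonal entry $1/4$. Without changing $Q\cap V$, we may thus assume that $B(\bar x)=I/4$, that the last diagonal entry of $B$ is constant, and that the order is at most $M+1$.

By (3), the matrix

$$K=B_\alpha^{01}+B_\alpha^{10}-B_\alpha^{00}-B_\alpha^{11}$$

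does not depend on $\alpha$. Averaging the inequality $K\preceq\sum_{\sigma,\tau}B_\alpha^{\sigma\tau}$ over $\alpha\in\mathcal A$ gives $K\preceq4B(\bar x)=I$.

By (a), for each $\chi$ there is $Y_\chi\succeq0$ with

$$\langle Y_\chi,B(x)\rangle=s_\chi(x)+\tfrac1{24}\qquad(x\in V), \tag{7}$$

where the nonnegative infimum has been absorbed into the last diagonal entry of $Y_\chi$. By (4), $s_\chi(\bar x)=1/4$. Hence $\operatorname{tr}Y_\chi=7/6$, and $\rho_\chi=\frac67Y_\chi$ is a density matrix.

*Separation of certificates.* Fix $\alpha\in\mathcal A$. For $b=0,1$, let $Y_b$ be any average of matrices $Y_\chi$ with $\chi(\alpha_i)=b$. Put $\Delta=Y_1^{1/2}-Y_0^{1/2}$. For $C\succeq0$ consider the seminorm $|Z|_C=\|C^{1/2}Z\|_F$, which satisfies $|Y_b^{1/2}|_C^2=\langle Y_b,C\rangle$.

If $C$ is $B_\alpha^{01}$ or $B_\alpha^{10}$, then by (4) and (7) the two values $\langle Y_b,C\rangle$ are $25/24$ and $1/24$ in some order. So $|\Delta|_C\ge4/\sqrt{24}$. If $C$ is $B_\alpha^{00}$ or $B_\alpha^{11}$, then both values are $1/24$, so $|\Delta|_C\le2/\sqrt{24}$. Using (b) and $K\preceq I$, we get

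$$\|Y_1-Y_0\|_1\ \ge\ \|\Delta\|_F^2\ \ge\ \operatorname{tr}(\Delta K\Delta)\ \ge\ \frac{16+16-4-4}{24}=1 .$$

Since $(6/7)^2/(8\ln2)>1/8$, inequality (2) shows that the matrices $\rho_b=\frac67Y_b$ satisfy

$$H\Big(\frac{\rho_0+\rho_1}2\Big)\ \ge\ \frac{H(\rho_0)+H(\rho_1)}2+\frac18 . \tag{8}$$

*Binary search.* Sort the letters $\alpha_i$, $\alpha\in\mathcal A$, and take $p$ consecutive groups of $2^d$ letters each. For each choice $\theta=(\theta_1,\dots,\theta_p)$ of one letter per group, let $\chi_\theta(t)$ be the parity of $|\{l:\theta_l\le t\}|$. This function has at most $p$ changes.

Encode $\theta$ by $pd$ bits, writing the position of each $\theta_l$ in its group in binary, most significant bit first. For a bit string $u$ of length at most $pd$, let $\rho_u$ be the average of $\rho_{\chi_\theta}$ over all $\theta$ whose code begins with $u$.

If $u$ has length less than $pd$, then the next bit tells whether $\theta_l\le t$, for an index $l$ and a letter $t$ of group $l$ that are determined by $u$. Now $\chi_\theta(t)$ is the parity of $l$ when $\theta_l\le t$, and the parity of $l-1$ otherwise. So (8) applies to $\rho_{u0}$ and $\rho_{u1}$, whose average is $\rho_u$.

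By backward induction on the length $|u|$, we obtain $H(\rho_u)\ge(pd-|u|)/8$. For the empty string this gives $\log_2(M+1)\ge pd/8$. ■

**Lemma 2.5** *Let $k,p\ge1$, $m\ge(4p)^4$ and $\epsilon\le2^{-14}/(kp)$. If an $\epsilon$-disjunction for $\mathcal F(k,m)$ has $L\le m^{k/14}$ terms of size at most $M$, then $M+1\ge m^{p/32}$.*

*Proof.* Some term contains $x(\alpha,\beta,\gamma)$ for at least a $1/L$ fraction of all triples. By Lemma 2.2 it contains the points of a box of width at least $\sqrt m/2$. Apply Lemma 2.4 with

$$d=\Big\lfloor\log_2\frac{\sqrt m}{2p}\Big\rfloor\ \ge\ \log_2\frac{\sqrt m}{4p}\ \ge\ \frac14\log_2m .\qquad ■$$

*Proof of Theorem 1.1.* We may assume $\epsilon\le\kappa$, since otherwise the inequality is trivial. Let $m=\lceil n^{1/3}\rceil$ and $k_0=\lfloor2^{-14}/\epsilon\rfloor$. Scale each of $\mathcal F(1,m),\dots,\mathcal F(k_0,m)$ to capacity 1, and put all of their items into one knapsack of capacity 1. The number of items is at most $3k_0^2m^2\le\epsilon^{-2}n^{2/3}\le n$. Add items with $a_j=1$ until there are $n$.

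Consider an $\epsilon$-disjunction for this knapsack, with $L$ terms of size at most $M$. For each $k\le k_0$, setting all other variables to zero gives an $\epsilon$-disjunction for $\mathcal F(k,m)$ with the same $L$ and $M$. Take

$$k=\lfloor42\log_nL\rfloor+1,\qquad p=\lfloor96\log_n(M+1)\rfloor+1 .$$

Then $L<m^{k/14}$ and $M+1<m^{p/32}$. If $kp\le2^{-14}/\epsilon$, then $k\le k_0$ and $(4p)^4\le\epsilon^{-4}\le m$, which contradicts Lemma 2.5. Therefore

$$2^{-14}/\epsilon\ <\ kp\ \le\ 42\cdot96\,(1+\log_nL)(1+\log_nM).$$

Since $42\cdot96<2^{12}$, the main inequality follows. Parts (i) and (ii) are immediate from it. ■

## 3 Terms with few rows

We now prove Theorem 1.2. Note that $h\ge2$ and $1/(h+1)\le\epsilon<1/h$. The upper bound is a small refinement of [3]: we also fix to zero the items that do not fit beside the enumerated ones. The same device is familiar from approximation schemes based on enumeration [12].

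*Proof of (i).* Number the items so that $a_1\ge\dots\ge a_n$. Each feasible point with fewer than $h-1$ items is a term by itself. For each feasible set $S$ with $|S|=h-1$, take the term given by $0\le x\le1$, the knapsack row, $x_j=1$ for $j\in S$, and

$$x_j=0\quad\text{for all } j\notin S\text{ such that } j<\max S\ \text{ or }\ a_j>a_0-\sum_{i\in S}a_i .$$

A feasible point with at least $h-1$ items lies in the term of its first $h-1$ items.

It remains to check (1) at a fractional vertex $x$ of such a term. This vertex has one fractional coordinate $q$. Let $I=\{j\notin S:x_j=1\}$. Since $a_q\le a_i$ for all $i\in S$, the $h+1$ sets

$$S\cup I,\qquad S\cup\{q\},\qquad (S\setminus\{i\})\cup I\cup\{q\}\quad(i\in S)$$

are feasible. Each element of $S\cup I\cup\{q\}$ lies in exactly $h$ of them. So $(h+1)W^*(w)\ge h\,w^Tx$ for $w\ge0$, and (1) follows. ■

*Proof of (ii).* Let $m=\lfloor n/h\rfloor$. Take $h$ groups of items, each with coefficients $1,2,\dots,m$. The $m^h$ ways of choosing one item per group have at most $hm$ different totals. Let $a_0$ be the most frequent total, and call the choices with this total *tight*. There are at least $m^{h-1}/h$ of them. Give any remaining items the coefficient $a_0$.

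Let $Q$ be an $r$-row term satisfying (1), with rows $Ax\le b$. Fix a group, and let $J$ be the set of its items that occur in tight points of $Q$. We show that $|J|\le(1+2/\eta)^r$. Then $Q$ contains at most $(1+2/\eta)^{rh}$ tight points, which proves (ii).

Suppose that $J$ is larger. Let $A_j$ denote column $j$ of $A$, and put $C=\operatorname{conv}\{A_j-A_{j'}:j,j'\in J\}$. This is a symmetric convex set of dimension at most $r$. Fix $j_0\in J$. The sets $A_j-A_{j_0}+\frac\eta2C$, for $j\in J$, all lie in $(1+\frac\eta2)C$. By comparing volumes in the span of $C$, two of them intersect; this is trivial if $C=\{0\}$.

So there are $j,j'\in J$ with $a_{j'}>a_j$, and probability vectors $u,v$ supported on $J$, such that

$$A_{j'}-A_j=\eta\,A(u-v).$$

For each $t\in J$ choose a tight point $x^t\in Q$ that uses item $t$. Writing $e_j$ for a unit vector, put

$$\bar x=\sum_{t\in J}u_tx^t,\qquad x'=x^j-e_j+e_{j'},\qquad y=\frac{x^j+\eta\bar x}{1+\eta},\qquad z=\frac{x'+\eta(\bar x-u+v)}{1+\eta}.$$

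Then $y\in Q$ and $Az=Ay$. Outside $J$, the vectors $z$ and $y$ agree. On $J$ we have $\bar x=u$, so the coordinates of $z$ in $J$ lie in $[0,1]$. Since $|J|\ge2$, each variable in $J$ takes both values 0 and 1 on $Q$, so its bounds allow all of $[0,1]$. Hence $z\in Q$.

The vector $x'$ is infeasible and has $h$ items, so the objective $w=x'$ has $W^*(w)\le h-1$. On the other hand,

$$(1-\epsilon)\,w^Tz\ \ge\ \frac{(1-\epsilon)h}{1+\eta}\ =\ \frac{h-1+h\eta}{1+\eta}\ >\ h-1,$$

which contradicts (1). ■

## 4 Conclusion

Our bounds concern a single disjunction in the original variables, and they do not decide the question of [20] for general extended formulations. In fact the sets $\mathcal F(k,m)$ separate the two models. By Lemma 2.1, and since any $3k-1$ items fit, feasibility can be tested by scanning the items level by level. It suffices to remember the number of items chosen, the status of the lexicographic comparison, and the gain on the current level capped at $D+1$. This takes $O(km^2)$ states. The associated path polytope is an exact extended formulation of size quadratic in the number of items. Yet by Lemma 2.5 with $k=p=\lfloor2^{-7}\epsilon^{-1/2}\rfloor$, for small $\epsilon$ and large $m$ every $\epsilon$-disjunction for the same set has total size $m^{\Omega(1/\sqrt\epsilon)}$.

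One gap remains. When the size of the terms may depend on $\epsilon$ in the exponent, the worst-case total size of an $\epsilon$-disjunction lies between $n^{\Omega(1/\sqrt\epsilon)}$ and $n^{O(1/\epsilon)}$. We do not know whether the trade-off in Theorem 1.1 can be attained with such large terms.
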